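\documentclass[article]{siamart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{tikz}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\numberwithin{equation}{section}

\begin{document}

\title{Exact Inversion of the Approximate Discrete Radon Transform from One
Line per Pixel, in \lowercase{$o$}$(N\log N)$ Word Operations for Word-Size
Integer Pixels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $2^n\times 2^n$ image with $N$ pixels can be computed from $N$ explicit
entries of its single-quadrant approximate discrete Radon transform with
$\frac34N\log_2N+\cO(N)$ additions and subtractions. For real images, $N$
entries are necessary, and the order of the cost is optimal among linear
algorithms with bounded coefficients. If the pixels are $b$-bit integers with
$b=\cO(\log N)$, a word RAM with $\Theta(\log N)$-bit words computes the image
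from the same entries in time $\cO(N+Nb/(\log\log N)^{1/2-\varepsilon})$ for
every fixed $\varepsilon>0$. This time is $o(N\log N)$, and it is linear for
bounded $b$.
\end{abstract}

\section{Introduction}

The planar Radon transform records the integrals of a function along straight
lines, and its inversion is the basic problem of computerized tomography
\cite{natterer}. The approximate discrete Radon transform (ADRT) of
\cite{brady,GD96} is a counterpart for pixel images. It sums along digital
lines that are assembled from shared halves, so that an image with $N$ pixels
is transformed in $\cO(N\log N)$ operations. One quadrant of the ADRT, which
covers the angles in $[0,\pi/4]$, consists of about $3N/2$ sums. Rim \cite{rim}
proved that the image can be computed from these sums with
$N\log_2N+\cO(N)$ additions and subtractions.

We improve this theorem in the amount of data and in the cost. First, one sum
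per pixel is enough: through each pixel we keep the line whose slope is the bit
reversal of the column index. The image is recovered from these $N$ sums with
three quarters of the leading operation count of \cite{rim}. Second, the order
$N\log N$ is not necessary when the pixels are integers of $\cO(\log N)$ bits.
On the standard word RAM, such images are recovered from the same sums in time
$\cO(N\log N/(\log\log N)^{1/2-\varepsilon})$, and in time $\cO(N)$ if the bit
depth is bounded. For arbitrary real pixels we do not lower the order. We prove
instead that no linear algorithm with bounded coefficients can, even if it is
given the whole quadrant.

Press \cite{press} inverted the four-quadrant ADRT by multigrid. Later work gave
a spectral inverse of cost $\cO(N\log^2N)$ \cite{spife}, and slower inverses
designed for noisy data \cite{oblique}. The closest result on redundancy is that
of Li, Ren and Rim \cite{range}, who describe the range of one quadrant by
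$(N-\sqrt N)/2$ independent linear constraints; for straight lattice lines, see
\cite{stolk}. Khanipov \cite{khanipov} proved an $\Omega(N\log N)$ bound for
computing the forward transform by additions alone. To our knowledge, neither a
fast inversion from $N$ sums nor an inversion in $o(N\log N)$ time was known.

We use the difference identities of \cite{rim}, and we order the recursive calls
as in van der Hoeven's inverse truncated Fourier transform \cite{tft}. The
integer algorithm uses table lookup in the manner of \cite{adkf}. Its
$\log\log N$ saving rests on the recent circuits of size $o(k2^k)$ for the
Walsh--Hadamard transform of order $2^k$. These begin with the work of OpenAI
\cite{oaimult,oaidft}, and we use the integer circuits of Ye \cite{ye}. They
serve here only to move data between words; the idea of speeding up data
movement by a linear network is due to \cite{oaimult}.

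\section{Main Result}

Throughout, $L=2^n$, $N=L^2$, and logarithms are to base two. An image is an
array $A(i,j)$ with $0\le i,j<L$. We write $\rho_n(j)$ for the number whose $n$
binary digits are those of $j$ in reverse order. The \emph{selected sums} are
the $N$ sums of $A$ over the following digital lines: for each pixel $(i,j)$,
the line of slope $\rho_n(j)$ that contains it.

A word RAM has words of $\Theta(\log N)$ bits, with integer arithmetic and
indirect addressing at unit cost. Our time bounds include all preprocessing.

\begin{theorem}\label{thm}
An $L\times L$ image can be computed exactly from its $N$ selected sums, at the
following cost.
\begin{enumerate}[label=(\roman*)]
\item If the pixels are real, or lie in any abelian group, then
$\frac34N\log N+\cO(N)$ additions and subtractions suffice.
\item If the pixels are integers in $[0,2^b)$ with $1\le b=\cO(\log N)$, then
for every fixed $0<\varepsilon<1/2$ a deterministic word RAM needs only time
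\[
  \cO\left(N+\frac{Nb}{(\log\log N)^{1/2-\varepsilon}}\right).
\]
\end{enumerate}
\end{theorem}

Fewer than $N$ sums cannot determine every real image, by a dimension count. The
order of the cost in (i) is optimal in the following sense.

\begin{theorem}\label{thm:lower}
Fix $c\ge1$. A straight-line program that recovers every real $L\times L$ image
from its whole single-quadrant ADRT, using steps
$u\gets\alpha_1u_1+\alpha_2u_2$ with constants $|\alpha_1|,|\alpha_2|\le c$, has
$\Omega(N\log N)$ steps.
\end{theorem}

We recall the digital lines, indexing from zero as in \cite{range}.

\begin{definition}[Digital line]
Let $d_0(0,0)=0$. For $m\ge1$, $0\le s<2^m$ and $0\le j<2^{m-1}$, let
\begin{equation}\label{eq:dline}
\begin{aligned}
 d_m(s,j)&=d_{m-1}(\lfloor s/2\rfloor,j),\\
 d_m(s,2^{m-1}+j)&=d_{m-1}(\lfloor s/2\rfloor,j)+\lceil s/2\rceil .
\end{aligned}
\end{equation}
The \emph{digital line} of slope $s\in[0,L)$ and offset $h\in\ZZ$ consists of
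the points $(h+d_n(s,j),j)$, $0\le j<L$. The \emph{single-quadrant ADRT}
$R(h,s)$, where $-s\le h<L$, is the sum of $A$ over this line, with $A=0$
outside the square.
\end{definition}

It is convenient to write columns as polynomials. Let $G$ be the abelian group
of pixel values, and let $p[e]$ denote the coefficient of $z^e$ in $p\in G[z]$.
We say that $p$ is known \emph{on} an interval if $p[e]$ is known for all
integers $e$ in it.

\begin{definition}[Section and its transform]
A \emph{section of level $m$} is a list of columns
$a_0,\dots,a_{2^m-1}\in G[z]$. It has \emph{height $H$} if all degrees are less
than $H$. Its \emph{transform} is
\begin{equation}
 P_s=\sum_{j<2^m}z^{\,s-d_m(s,j)}a_j,\qquad 0\le s<2^m .
\end{equation}
We write $F_m(z)$ for the matrix $\bigl(z^{\,s-d_m(s,j)}\bigr)_{s,j}$.
\end{definition}

Since $0\le d_m(s,j)\le s$, a section of height $H$ has $\deg P_s<H+s$. The
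image is the section of level $n$ and height $L$ with $a_j=\sum_iA(i,j)z^i$, and
then $P_s[h+s]=R(h,s)$. To locate the selected sums, define
\begin{equation}\label{eq:v}
 v_0=0,\qquad v_{2t}=v_t+t,\qquad v_{2t+1}=v_t .
\end{equation}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.38]
\foreach \row/\off in {0/0,1/0,2/1,3/0,4/3,5/1,6/3,7/0}{
  \fill[black!70] (0,\row) rectangle (\off,\row+1);
  \fill[blue!35] (\off,\row) rectangle (\off+8,\row+1);
  \draw[gray] (0,\row) grid (\row+8,\row+1);
  \node[left] at (0,\row+0.5) {\scriptsize $s=\row$};
}
\node[below] at (7.5,0) {\scriptsize exponent $e$};
\end{tikzpicture}
\caption{The entries $P_s[e]$ of one quadrant for $L=8$. The selected sums are
blue. \Cref{lem:corner} supplies the dark entries. \Cref{lem:key} then supplies
the white entries together with the image.}
\label{fig:windows}
\end{figure}

\begin{lemma}[Properties]\label{lem:prpt} ~
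\begin{enumerate}[label=(\roman*)]
\item Let $f_t$ and $g_t$, $0\le t<2^{m-1}$, be the transforms of the left and
right halves of a section of level $m\ge1$. Then
\begin{gather}
 P_{2t}=z^tf_t+g_t,\qquad P_{2t+1}=z^{t+1}f_t+g_t,\label{eq:fwd}\\
 z^t(z-1)f_t=P_{2t+1}-P_{2t},\qquad (z-1)g_t=zP_{2t}-P_{2t+1}.\label{eq:inv}
\end{gather}
\item We have $0\le v_s\le s$, and the selected sums are the coefficients of
$P_s$ on $[v_s,v_s+L)$, for $0\le s<L$.
\item Let $K=2^k$ with $k\le m$. Cut a section of level $m$ into $K$ consecutive
sections of level $m-k$, with transforms $P^{(J)}$, $0\le J<K$. For
$0\le T<2^{m-k}$,
\begin{equation}\label{eq:block}
 \bigl(P_{KT+S}\bigr)_{S<K}
 =F_k(z)\,\bigl(z^{T(K-1-J)}P^{(J)}_T\bigr)_{J<K}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c_m(s,j)=s-d_m(s,j)$. By \cref{eq:dline}, passing from $c_{m-1}$ at slope
$\lfloor s/2\rfloor$ to $c_m$ at slope $s$ adds $\lceil s/2\rceil$ in the left
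half and nothing in the right half. This is \cref{eq:fwd}, and \cref{eq:inv}
follows.

We have $\rho_m(2t)=\rho_{m-1}(t)$ and $\rho_m(2t+1)=2^{m-1}+\rho_{m-1}(t)$.
Hence $v_s=c_m(s,\rho_m(s))$ by induction on $m$, and so $0\le v_s\le s$. The
line of slope $s$ through $(i,\rho_n(s))$ has the sum $P_s[i+v_s]$, which proves
(ii).

For (iii), apply the rule for $c_m$ a total of $k$ times, starting at $s=KT+S$.
Step $\ell=0,\dots,k-1$ contributes
$2^{k-1-\ell}T+\lceil\lfloor S/2^\ell\rfloor/2\rceil$ if the digit of $J$ of
weight $2^{k-1-\ell}$ is zero, and nothing otherwise. The contributions add up
to $T(K-1-J)+c_k(S,J)$.
\end{proof}

By \cref{eq:fwd}, the transform of a section of level $m$ and height $H$ takes
$\cO(m2^m(H+2^m))$ additions. The identities \cref{eq:inv} are the difference
formulas of \cite{rim} in polynomial form.

The selected sums leave out both ends of each $P_s$; see \cref{fig:windows}. The
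lower ends can be filled in at linear cost.

\begin{lemma}\label{lem:corner}
For a section of level $m$ and any height, suppose that each $P_s$ is known on
$[v_s,s)$. Then all $P_s$ can be computed on $[0,v_s)$ in $\cO(4^m)$ additions,
subtractions and copies.
\end{lemma}

\begin{proof}
For $m=0$ there is nothing to compute. Let $m\ge1$. We are given $P_{2t}$ on
$[t+v_t,2t)$ and $P_{2t+1}$ on $[v_t,2t+1)$.

The polynomials $f_t^*=(z-1)f_t$ are the transform of a section of level $m-1$,
namely the left half with every column multiplied by $z-1$. The first identity
in \cref{eq:inv} gives $f_t^*$ on $[v_t,t)$. By \cref{eq:fwd} we have
$g_t\equiv P_{2t+1}\pmod{z^{t+1}}$, which gives $g_t$ on $[v_t,t)$. Two
recursive calls return $f_t^*$ and $g_t$ on $[0,v_t)$.

As $v_t\le t$, the same congruence now gives $P_{2t+1}$ on $[0,v_t)$. Then
$P_{2t}=P_{2t+1}-z^tf_t^*$ gives $P_{2t}$ on $[0,t+v_t)$. The cost satisfies
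$C(m)\le2C(m-1)+\cO(4^m)$, so $C(m)=\cO(4^m)$.
\end{proof}

The key lemma recovers a section without the upper ends. The right half is
solved first, and its transform then reveals the entries that the left half
needs.

\begin{lemma}\label{lem:key}
For a section of level $m$ and height $H$, suppose that each $P_s$ is known
modulo $z^{H+v_s}$. Then the columns and the complete polynomials $P_s$ can be
computed in $\frac32m2^mH+\cO(4^m)$ additions and subtractions.
\end{lemma}

\begin{proof}
For $m=0$ we have $a_0=P_0$, which has degree less than $H$. For $m\ge1$ we know
$P_{2t}$ modulo $z^{H+v_t+t}$ and $P_{2t+1}$ modulo $z^{H+v_t}$. Perform the
following steps, each for all $t<2^{m-1}$.
\begin{enumerate}[label=\arabic*.]
\item Compute $g_t$ modulo $z^{H+v_t}$ from the second identity in
\cref{eq:inv}, that is, from
\[
 g_t[e]=g_t[e-1]+P_{2t+1}[e]-P_{2t}[e-1].
\]
\item Call the procedure on the right half. It returns the right columns and the
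complete $g_t$.
\item Compute $f_t=z^{-t}(P_{2t}-g_t)$ modulo $z^{H+v_t}$. This uses $P_{2t}$
only modulo $z^{H+v_t+t}$.
\item Call the procedure on the left half. It returns the left columns and the
complete $f_t$.
\item Compute the missing coefficients of $P_{2t}$ and $P_{2t+1}$ from
\cref{eq:fwd}.
\end{enumerate}
For each $t$, steps 1 and 3 together take at most $3(H+v_t)$ operations, and
step 5 takes $\cO(t+1)$. Thus $C(m)\le2C(m-1)+3H2^{m-1}+\cO(4^m)$, which gives
the bound.
\end{proof}

We turn to the word RAM. The plan is to work modulo small integers and to undo
about $\log\log N$ levels with a few table lookups per word. This requires
entries of different slopes to share a word. Regrouping them by the usual method
would cost as much as the levels themselves. The next result removes this
obstacle.

\begin{lemma}[{Ye \cite[Section 14.2 and Theorem A.1]{ye}}]\label{lem:ye}
For every $\theta>1/2$ there is a constant $C_\theta$ such that, for every
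$k\ge1$, the Walsh--Hadamard matrix
$W_k=\bigl((-1)^{x\cdot y}\bigr)_{x,y\in\{0,1\}^k}$ is a product of integer
matrices, not necessarily square, with at most $C_\theta2^kk^\theta$ nonzero
entries in total.
\end{lemma}

Fix $\theta=1/2+\varepsilon<1$, let $n$ be sufficiently large, and let
$G=\ZZ/q\ZZ$ with $q$ odd and $3\le q\le n^2$. Put
\begin{equation}
 \beta=\lceil\log q\rceil,\quad k=\lfloor\tfrac14\log n\rfloor,\quad K=2^k,\quad
 \mu=\lfloor n/(2K\beta)\rfloor,\quad \lambda=K\mu .
\end{equation}
Then $\mu\ge K$ and $n/(4\beta)\le\lambda\le n/(2\beta)$.

\begin{definition}[Packed form]
A \emph{packed word} holds $\lambda$ residues modulo $q$, divided into $K$
\emph{fields} of $\mu$ consecutive residues. A polynomial is \emph{packed} if
its coefficients are stored in order in packed words.
\end{definition}

A packed word occupies at most $n/2$ bits. Consider a function of two packed
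words and $\cO(\log n)$ further bits that is computable in time $n^{\cO(1)}$. It
can be tabulated in time $2^nn^{\cO(1)}=o(N)$ and then evaluated in constant
time. We use a fixed number of such tables.

In particular, on packed polynomials with $\cO(L)$ coefficients, each of the
following takes time $\cO(L/\lambda)$: addition, subtraction, truncation, a
shift of the exponents, and division by $z-1$ as a power series. A shift
combines two adjacent words, and the division carries one residue from each word
to the next.

\begin{lemma}\label{lem:transpose}
After preprocessing in time $o(N)$, the $K\times K$ array of fields held in $K$
packed words can be transposed in time $\cO(Kk^\theta)$.
\end{lemma}

\begin{proof}
Let $X(y,x)\in G^\mu$ be field $x$ of word $y$, where $x,y\in\{0,1\}^k$. With
$\oplus$ denoting bitwise addition, define
\[
\begin{gathered}
 (UX)(y,x)=X(y,x\oplus y),\qquad (VX)(y,x)=X(y\oplus x,x),\\
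 (DX)(y,x)=(-1)^{x\cdot y}X(y,x).
\end{gathered}
\]
Substitution gives $(UVUX)(y,x)=X(x,y)$. If $W_k$ acts on the word index $y$,
then
\[
 (W_kDW_kX)(y,x)=\sum_{\xi,y'}(-1)^{\xi\cdot(y\oplus x\oplus y')}X(y',x)
 =K\,(VX)(y,x).
\]
Since $q$ is odd, $K$ is invertible modulo $q$. The transposition is therefore
\[
 K^{-1}\,U\,W_k\,D\,W_k\,U .
\]
The maps $U$, $D$ and $K^{-1}$ act within words, and take one lookup per word.
To apply $W_k$, reduce the factorization of \cref{lem:ye} modulo $q$. Each
nonzero entry then costs one scalar multiplication and one addition of packed
words, so the total time is $\cO(Kk^\theta)$.

It remains to find a factorization. We search exhaustively for one over
$\ZZ/q\ZZ$ with the fewest nonzero entries. The classical fast transform has
$2Kk$ entries, so only candidates with at most that many need be examined. After
unused intermediate indices are deleted, a candidate is described by
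$\cO(Kk\log n)=o(n)$ bits. The search thus takes time $N^{o(1)}$.
\end{proof}

We can now recover all but the last rows of a narrow section quickly.

\begin{lemma}\label{lem:bulk}
Let $m<n$ be a positive multiple of $k$. For a section of level $m$, suppose
that all $P_s$ are given modulo $z^L$ in packed form. After preprocessing in
time $o(N)$, shared by all sections, the columns can be computed modulo
$z^{L-2^{m+1}}$ in time $\cO(m2^mLk^{\theta-1}/\lambda)$.
\end{lemma}

\begin{proof}
By \cref{eq:inv}, the inverse of the step from level $\ell-1$ to level $\ell$,
multiplied by $z^{2^{\ell-1}}(z-1)$, is a matrix over $\ZZ[z]$ of degree at most
$2^{\ell-1}+1$. Taking the product over $\ell=1,\dots,k$ and multiplying by $z$,
we see that
\[
 E(z)=z^K(z-1)^kF_k(z)^{-1}
\]
is a matrix over $\ZZ[z]$ of degree at most $K+k$.

Consider a section of level $\ell\ge k$ and fix $T<2^{\ell-k}$. Write
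\cref{eq:block} as $p=F_ky$, so that $z^K(z-1)^ky=Ep$. Comparing the
coefficients of $z^{e+K}$ expresses the vector $y[e]$ as a fixed integer linear
function of
\begin{equation}\label{eq:stencil}
 y[e-k],\dots,y[e-1]\qquad\text{and}\qquad p[e-k],\dots,p[e+K].
\end{equation}
Coefficients with negative exponents are zero.

Call the coefficients on $[u\mu,(u+1)\mu)$ of all $K$ components of such a
vector its $u$th \emph{tile}. A tile fills one packed word. Since
$\mu\ge K\ge k$, iterating \cref{eq:stencil} expresses tile $u$ of $y$ as a
linear function of tile $u-1$ of $y$ and tiles $u-1,u,u+1$ of $p$. This function
does not depend on $u$, $T$, $\ell$ or the section. It is a sum of four linear
maps of one word each, so it can be evaluated with a constant number of lookups.

Take one word from the same position in each of the $K$ packed components of
$p$. Transposing these words gives $K$ consecutive tiles. We therefore transpose
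at every position by \cref{lem:transpose}, compute the tiles of $y$ in
increasing order, and transpose back. We then shift component $J$ down by
$T(K-1-J)$ to obtain $P_T^{(J)}$. All arrays keep $\lceil L/\lambda\rceil$
words, and entries beyond their ends are read as zero. Done for all $T$, this
splits the section into $K$ sections of level $\ell-k$ in time
$\cO(2^\ell Lk^\theta/\lambda)$.

Suppose that the input of this step is correct at exponents below $Y$. By
\cref{eq:stencil}, the computed $y$ is correct below $Y-K$. The output is thus
correct below $Y-2^\ell$, because
\[
 K+T(K-1)\le2^\ell-2^{\ell-k}+1\le2^\ell .
\]
Apply the step to all sections of levels $\ell=m,m-k,\dots,k$ in turn. Each of
the $m/k$ rounds takes time $\cO(2^mLk^\theta/\lambda)$, and the total loss of
exponents is less than $2^{m+1}$. At level zero the transforms are the columns.
\end{proof}

\begin{lemma}\label{lem:modq}
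The image can be computed modulo $q$ from the selected sums in time
$\cO(N+N\beta k^{\theta-1})$.
\end{lemma}

\begin{proof}
Reduce the sums modulo $q$, apply \cref{lem:corner}, and pack. This takes time
$\cO(N)$ and gives every $P_s$ modulo $z^{L+v_s}$. Let $m$ be the largest
multiple of $k$ with $m\le n-\log n$, so that $n-m=\cO(\log n)$.

Run the recursion of \cref{lem:key} with $H=L$, in packed form, down to level
$m$. At each level, steps 1, 3 and 5 consist of $\cO(L)$ of the polynomial
operations listed before \cref{lem:transpose}. These levels therefore take time
$\cO((n-m)N/\lambda)=\cO(N)$.

Each of the $2^{n-m}$ calls at level $m$ receives the transform $P_s$ of its
section modulo $z^{L+v_s}$. It must output the columns and return the complete
$P_s$. We answer it as follows. Put $Y=L-2^{m+1}$ and write
\[
 a_j=a_j'+z^Ya_j'',\qquad \deg a_j'<Y,\quad \deg a_j''<2^{m+1}.
\]
Correspondingly, $P_s=P_s'+z^YP_s''$. \Cref{lem:bulk} gives the columns $a_j'$,
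and the rest of the call is done in unpacked form.

The coefficients of $P_s'$ at exponents $Y$ and above depend only on the $a_j'$
on $[Y-2^m,Y)$. A forward transform of these $2^m$ rows computes them in time
$\cO(m4^m)$. Subtracting them from $P_s$ gives $P_s''$ modulo
$z^{2^{m+1}+v_s}$. \Cref{lem:key} with $H=2^{m+1}$ now gives the $a_j''$ and the
complete $P_s''$ in time $\cO(m4^m)$. This determines the columns, and it
determines $P_s$ at all exponents from $Y$ on. The lower coefficients of $P_s$
were given.

Over all calls, unpacking and repacking take time $\cO(N)$. The unpacked
computations take time $\cO(m2^{n+m})=\cO(N)$, since $2^m\le L/n$. The uses of
\cref{lem:bulk} take time
$\cO(mNk^{\theta-1}/\lambda)=\cO(N\beta k^{\theta-1})$.
\end{proof}

We now prove the two theorems.

\begin{proof}[Proof of \cref{thm}]
By \cref{lem:prpt}(ii), the selected sums give $P_s$ on $[v_s,v_s+L)$. This
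interval contains $[v_s,s)$, so \cref{lem:corner} gives $P_s$ modulo
$z^{L+v_s}$ in $\cO(N)$ operations. \Cref{lem:key} with $m=n$ and $H=L$ then
returns the image in $\frac32nN+\cO(N)$ operations. As $\log N=2n$, this proves
(i).

For (ii) we may assume that $n$ is large. Note that $k=\Theta(\log\log N)$. If
$b\le\log n$, apply \cref{lem:modq} with $q=2^b+1$. The residues are the pixels
themselves, and the time is $\cO(N+Nbk^{\theta-1})$.

If $b>\log n$, take the $r=\lceil b/\log n\rceil$ smallest primes greater than
$n$. Since $r=\cO(n/\log n)$, Chebyshev's estimate shows that they are at most
$n^2$. Their product exceeds $2^b$ and is $N^{\cO(1)}$. For each of them,
\cref{lem:modq} takes time $\cO(Nk^\theta)$. The Chinese remainder formula then
recovers each pixel with $\cO(r)$ operations on integers of $\cO(\log N)$ bits.
The total time is $\cO(rNk^\theta)=\cO(Nbk^{\theta-1})$, and
$\theta-1=-(1/2-\varepsilon)$.
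\end{proof}

\begin{proof}[Proof of \cref{thm:lower}]
We use Morgenstern's theorem \cite{morgenstern}: if such a program has $M$ steps
and computes a matrix $B$, then every minor of $B$ has absolute value at most
$(2c)^M$. Regard the single-quadrant ADRT as a matrix $R$. Then $BR=I$, and $B$
has $N$ rows and at most $2N$ columns. We let both matrices act on complex
vectors, with the Euclidean norm.

Let $m=\lfloor n/2\rfloor$ and $Q=2^m$. Call an $L$th root of unity $\zeta$
\emph{low} if $\delta=|\zeta-1|$ satisfies $0<\delta\le2^{-12}$. For large $n$
there are at least $c_0L$ low roots, where $c_0>0$ is absolute. By
\cref{eq:fwd}, $F_m(\zeta)$ is a product of $m$ matrices. Up to permutations,
each is a direct sum of $Q/2$ blocks of order two, and each block has norm at
most $2$ and determinant of modulus $\delta$. Hence
$|\det F_m(\zeta)|=\delta^{mQ/2}$, and every singular value of $F_m(\zeta)$ is
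at least $(\delta/2)^m\ge\delta^{2m}$.

Let $\phi Q$ be the number of singular values that are at most $\delta^{m/4}$.
Comparison with the determinant gives $1/2\le2\phi+(1-\phi)/4$, so
$\phi\ge1/7$. Thus, for each low $\zeta$, there is a subspace of dimension at
least $Q/7$ on which $F_m(\zeta)$ has norm at most $2^{-3m}$.

Cut the image into $L/Q$ sections of level $m$. Consider the complex images such
that, in every section and for every $L$th root of unity $\zeta$, the vector
$(a_j(\zeta))_j$ lies in this subspace if $\zeta$ is low and is zero otherwise.
Let $\mathcal V$ consist of those whose last $Q$ rows vanish. Its dimension
satisfies
\[
 r\ge c_0N/7-QL=\Omega(N).
\]
For $A\in\mathcal V$ the transforms of the sections have degree less than $L$.
By Parseval's identity, their joint norm is at most $2^{-3m}\|A\|$. Each of the
remaining $n-m$ levels has norm at most $2$, so
\[
 \|RA\|\le2^{n-4m}\|A\|\le(4/L)\|A\| .
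\]

It follows that $B$ expands every vector of the $r$-dimensional space
$R\mathcal V$ by a factor of at least $L/4$. So $B$ has at least $r$ singular
values that are $L/4$ or larger. By the Cauchy--Binet formula, the squares of
its minors of order $r$ add up to at least $(L/4)^{2r}$. There are at most
$2^{3N}$ such minors, and therefore
\[
 M\log(2c)\ge r(n-2)-3N/2=\Omega(N\log N).
\]
\end{proof}

\section{Conclusion}

One digital line per pixel determines the image. The algorithm of \cref{thm}(i)
is an integer left inverse of a square integer matrix, so the map from images to
selected sums has determinant $\pm1$. Every $L\times L$ array is therefore the
array of selected sums of exactly one image, which complements the description
of the range by constraints in \cite{range}.

For integer pixels of $\cO(\log N)$ bits, the inversion takes $o(N\log N)$ time
on a word RAM. The $\log\log N$ saving is asymptotic, and we do not claim that
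it is practical. With the classical Walsh--Hadamard transform in place of
\cref{lem:ye}, the same proof gives time $\cO(Nb)$, which is still linear at
bounded bit depth. All of our algorithms assume exact data. Whether real images
can be recovered in $o(N\log N)$ arithmetic operations with unbounded
coefficients remains open.

\end{document}
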